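# Vocabulary In-Context Learning in Transformers: Benefits of Depth over Positional Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

In vocabulary in-context learning (VICL), a Transformer is frozen and a context drawn from a finite vocabulary selects the function it computes. Ma, Xu and Cai showed that a single layer lacks the universal approximation property (UAP) in this setting, and gains it from a suitable positional encoding. We prove that a second, causally masked layer replaces the positional encoding and can be exponentially more efficient.

With no positional encoding, one explicit vocabulary gives the UAP to every two-layer Transformer with non-degenerate block-diagonal weights and sigmoid, exponential or softplus attention. Almost every block-structured softmax Transformer of any depth at least two has the UAP up to a necessary scalar gain. For wide Transformers with element-wise attention, the block structure can be dropped. On the Barron class in dimension $d$, two softplus or ReLU layers attain a context-length exponent arbitrarily close to the information-theoretic limit $2d/(d+3)$. A single such layer needs length $\varepsilon^{-\Omega(d)}$, whatever its positional encoding.

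## 1 Introduction

A pretrained Transformer is usually adapted to a task through its context rather than its weights. The corresponding question in approximation theory is whether the context alone can make a frozen model approximate every continuous function. Positive answers are known when context tokens may be arbitrary vectors [2–5]. Actual contexts, however, are words over a finite vocabulary.

Ma, Xu and Cai [1] studied this restriction for a single attention layer. Without positional encoding, such a layer sees only token counts, and the UAP fails. With a dense additive positional encoding and an element-wise activation, the UAP holds for all non-degenerate weights of a standard sparse form. They left open the cases of several layers, of softmax attention, and of weights without the sparse form. They also gave no bound on the context length.

These results suggest that positional encoding is what allows finitely many tokens to express a continuum of functions. We show that this is special to one layer. Under a causal mask, the first layer turns each prefix into a vector that later layers use as a position. A positional encoding is fixed before the target is known, whereas these vectors are chosen by the context. This difference can reduce the context length from exponential to polynomial in the dimension.

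### 1.1 Contributions

Throughout, the weights are frozen and the vocabulary is finite. No positive result uses positional encoding.

1. Without a causal mask, the UAP fails at every depth (Theorem 4).
2. With a causal mask, two element-wise layers have the UAP. This holds for all non-degenerate block-diagonal weights, at the width used in [1], with a vocabulary independent of the weights (Theorem 5).
3. For softmax attention, every depth $L\ge2$ and almost all weights of the form used in [1], the UAP holds after the output is multiplied by a fixed gain such as $\log n$ (Theorem 6). Without any gain, these models realize every classifier of disjoint compact sets (Corollary 7).
4. For almost all dense weights of sufficient width, the UAP holds at every depth $L\ge2$ and for every continuous non-polynomial activation (Theorem 8).
5. On the Barron class, two layers achieve a nearly optimal context length. One layer suffers the curse of dimensionality under every positional encoding (Theorems 9 and 10).

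### 1.2 Related Works

**UAP of prompting.** The results of [2–4] use specially constructed Transformers and continuous prompts. Hsu and Lai [5] allow random weights, again with continuous prompts. For discrete prompts, Qiu et al. [6] construct one Transformer that is Turing complete with chain of thought, and Yu et al. [7] prove hardness and incompleteness results. The closest work is [1]. From it we take the setting, the reading of attention as a feed-forward neural network (FNN), and the use of Kronecker's theorem.

**Generic weights.** Liu, Andoni and Hsu [8] show that almost every wide Transformer simulates any smaller one through an embedding chosen for that target. The rank argument behind Theorem 8 follows their approach. Here the query embedding is fixed and one vocabulary serves all targets. Theorems 5 and 6 need neither extra width nor a vocabulary adapted to the weights.

**Causal masks and depth.** It is known that causal Transformers can recover positions [9, 10] and can count by uniform attention [11]. Yang, Cadilhac and Chiang [12] prove a depth hierarchy for language recognition, and Furuya, de Hoop and Peyré [13] prove universality across context lengths. In these works the weights are chosen or trained for the task. Our softmax proof uses the expansion of attention into paths [16]. Its logarithmic factors are those of iterated Cesàro means [17].

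**Shallow networks.** Barron [19] showed that adaptively chosen neurons avoid a curse of dimensionality that every fixed basis suffers. Our depth separation carries this contrast over to contexts. We use the sharp rates of Siegel [20] and Siegel and Xu [21], and Forster's sign-rank bound [22].

### 1.3 Outline

Section 2 defines the model. Section 3 treats Transformers without a causal mask, and Section 4 treats causal ones. Section 5 bounds the context length, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Background Materials

### 2.1 Notations

**Input of in-context learning.** Let $d\ge1$ and $d_x=d+1$. A token is a vector $z=(x,y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$, and we call $y$ its label. A context is a word $Z=(z_1,\dots,z_n)$ over a finite vocabulary $\mathcal V$. A query $x\in\mathbb R^d$ is appended as $z_{n+1}=(\tilde x,0)$, where $\tilde x=(x,1)$.

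**Transformers.** Starting from $z_j^0=z_j$, a causal Transformer of depth $L$ computes
$$
z_j^{\ell}=z_j^{\ell-1}+\sum_{i<j}\alpha_{ij}^{\ell}V_\ell z_i^{\ell-1},\qquad s_{ij}^\ell=(Q_\ell z_i^{\ell-1})^\top K_\ell z_j^{\ell-1}.\tag{1}
$$
For a continuous element-wise activation, $\alpha_{ij}^\ell=\sigma(s_{ij}^\ell)$. For softmax, $\alpha_{ij}^\ell=\exp(s^\ell_{ij})/\sum_{i'\le j}\exp(s^\ell_{i'j})$. The output is $\mathrm T(x;Z)=y_{n+1}^L$. For $L=1$ this is the model of [1] without positional encoding.

We write $\mathcal T^\sigma_{*,L}$ for the set of functions $\mathrm T(\cdot\,;Z)$ obtained from fixed weights as $Z$ varies. In a Transformer *without a causal mask*, the sum in (1) runs over all $i\le n$, and softmax is normalized over all $i'\le n+1$.

**Gain.** A gain is a fixed function $\lambda:\mathbb N^+\to(0,\infty)$. The model with gain $\lambda$ outputs $\lambda(n)\mathrm T(x;Z)$ on contexts of length $n$. No gain is used unless one is mentioned.

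### 2.2 Universal Approximation Property

A class has the UAP if it is uniformly dense in $C(\mathcal K;\mathbb R^{d_y})$ for every compact $\mathcal K\subset\mathbb R^d$. The following is the assumption of [1], imposed on each layer.

**Assumption 1.** For each $\ell$,
$$
Q_\ell=\begin{bmatrix}B_\ell&0\\0&0\end{bmatrix},\qquad K_\ell=\begin{bmatrix}C_\ell&0\\0&0\end{bmatrix},\qquad V_\ell=\begin{bmatrix}D_\ell&E_\ell\\0&U_\ell\end{bmatrix},
$$
where $B_\ell,C_\ell\in\mathbb R^{d_x\times d_x}$ and $U_\ell\in\mathbb R^{d_y\times d_y}$ are non-singular. We put $A_\ell=B_\ell^\top C_\ell$.

**Lemma 2 (UAP of FNNs [18]).** *If $\sigma$ is continuous and not a polynomial, the finite sums $\sum_ia_i\sigma(w_i\cdot\tilde x)$ have the UAP.*

### 2.3 Feed-forward neural networks and two-layer Transformers

Call a token $(u,0)$ a *move*, and a consecutive pair $(0,y),(0,-y)$ a *write*. The *register* of a write is the sum of the vectors $u$ over all earlier moves.

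**Lemma 3.** *Let $L=2$, let $\sigma$ be element-wise, and let Assumption 1 hold with $E_1=0$. Put $W=\sigma(0)U_2U_1$ and $G=\sigma(0)D_1^\top A_2$. If $Z$ is a concatenation of moves and writes, then*
$$
\mathrm T(x;Z)=\sum_{\text{writes}}Wy\;\sigma\big(S^\top Gq(x)\big),\qquad q(x)=\tilde x+D_1\sum_{\text{moves}}\sigma(u^\top A_1\tilde x)\,u,\tag{2}
$$
*where $S$ denotes the register of the write.*

The output is thus an FNN whose inner weights are set by the context. The difficulty is that every move also changes the input $q(x)$ of this FNN.

## 3 The Non-Universal Approximation Property without a Causal Mask

Depth alone does not help. The next theorem extends the negative result of [1] to all depths for the usual activations.

**Theorem 4.** *Let $\sigma$ be ReLU, sigmoid, exponential, softplus or softmax. Suppose that the Transformer has no causal mask, or that $L=1$. Then the UAP fails for all weights, all finite vocabularies and all gains.*

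In both cases the output depends on the context only through its token counts. In place of the zero counting of [1], we bound the number of sign changes by o-minimality, as was done for FNNs in [23].

## 4 The Universal Approximation Property of $\mathcal T^\sigma_{*,L}$

Call $\sigma$ *admissible* if it is smooth and strictly increasing, $\sigma(0)\ne0$, and
$$
\sum_{m\ge1:\ \sigma^{(m)}(0)\ne0}\frac1m=\infty .
$$
The exponential, the sigmoid and the softplus $\log(1+e^t)$ are admissible. For the last two, this follows because all odd Taylor coefficients of $\tanh$ are nonzero.

For an integer $r\ge2$, put $\theta=2^{1/r}$ and
$$
\mathcal V_r=\{\pm\theta^me_i:\ 0\le m<r,\ 1\le i\le d_x+d_y\},
$$
where the $e_i$ are the coordinate vectors.

**Theorem 5.** *Let $\sigma$ be admissible and $r\ge3$. For all two-layer weights that satisfy Assumption 1, with $E_1=0$ and $D_1$ non-singular, the class $\mathcal T^\sigma_{*,2}$ over $\mathcal V_r$ has the UAP.*

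Block-diagonal value matrices are the usual ones in the multi-layer theory of in-context learning [14, 15].

The proof does not try to remove the disturbance of the query in (2). Instead, we pad the context until every move occurs exactly $M$ times. Then $q(x)/M$ converges to a fixed injective function of $x$. The registers must now be set to precision $o(1/M)$, using each move at most $M$ times. An effective form of Kronecker's theorem reaches precision $\delta$ in $O(\delta^{-1/(r-1)})$ moves, which fits this budget when $r\ge3$. This is why $\sqrt[3]2$ takes the place of the $\sqrt2$ in [1].

We turn to softmax. Its output is bounded uniformly over all contexts, so the UAP requires an unbounded gain. An arbitrarily slow one suffices.

**Theorem 6.** *Let $L\ge2$ and $\mathcal V=\mathcal V_x\times\mathcal V_y$. Assume that $\mathcal V_x$ lies in no affine hyperplane, that $0\in\mathcal V_y$, and that every vector of $\mathbb R^{d_y}$ is a non-negative combination of $\mathcal V_y$. Then Lebesgue-almost every softmax Transformer satisfying Assumption 1 has the following property.*

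*For every gain with $\lambda(n)\to\infty$ and $\lambda(n)/n\to0$, every compact $\mathcal K$ and every $f\in C(\mathcal K;\mathbb R^{d_y})$, there are contexts $Z_n$ of length $n$ such that*
$$
\lambda(n)\,\mathrm T(\cdot\,;Z_n)\to f\quad\text{uniformly on }\mathcal K .
$$

Here the context consists of periodic blocks, each about $R$ times as long as the previous one. Within a block, the hidden states approach values determined by its token frequencies. A small fraction of the tokens carry nonzero labels. A label that reaches the query through $t$ attention layers gains a factor of order $(\log R)^{t-1}$, so paths through all $L$ layers dominate. The limit is an exponential FNN. The frequencies set its inner weights, and the labels set its outer weights through an invertible triangular system.

By Theorem 4, neither the mask nor the second layer can be omitted. The gain can be omitted whenever only the direction of the output matters.

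**Corollary 7.** *For the Transformers of Theorem 6, the functions $\mathrm T/\|\mathrm T\|$ uniformly approximate every continuous map from $\mathcal K$ to the unit sphere. Moreover, for any disjoint compact sets $\mathcal K_1,\dots,\mathcal K_{d_y}$, some context makes the $i$-th output coordinate strictly largest on $\mathcal K_i$, for every $i$.*

Finally, we remove Assumption 1. Let tokens lie in $\mathbb R^p$, place $\tilde x$ in the first $d_x$ coordinates of an otherwise zero query token, and read the last $d_y$ coordinates. Each layer may have $H$ heads, whose contributions to (1) are added.

**Theorem 8.** *Let $\sigma$ be continuous and not a polynomial. Let $L\ge2$, $r\ge2$ and*
$$
p\ge2(H+1)^Ld_y+(4H+2)d_x .
$$
*For almost all $p\times p$ query, key and value matrices, there is a vocabulary of $2r(d_x+d_y)$ tokens over which $\mathcal T^\sigma_{*,L}$ has the UAP.*

## 5 The Context Length of One-Layer and Two-Layer Transformers

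In this section $d\ge3$, $d_y=1$, and $\mathcal K$ is the Euclidean unit ball. A *neuron* is a function $(\omega\cdot x+b)_+$ with $\|\omega\|=1$ and $|b|\le2$. The Barron class $\mathcal F\subset C(\mathcal K)$ is the closed symmetric convex hull of the neurons. Let $n(\varepsilon)$ be the least $n$ such that every $f\in\mathcal F$ is approximated within $\varepsilon$ by some context of length at most $n$.

For small $\varepsilon$, every $\varepsilon$-cover of $\mathcal F$ has at least $\exp(c_d\varepsilon^{-2d/(d+3)})$ elements, even in $L^2$ [21]. There are at most $(\#\mathcal V+1)^n$ contexts of length at most $n$. Hence any model at all satisfies
$$
n(\varepsilon)\ge\frac{c_d\,\varepsilon^{-2d/(d+3)}}{\log(\#\mathcal V+1)}.\tag{3}
$$
Two frozen layers come arbitrarily close to this exponent.

**Theorem 9.** *Let $r\ge3$ and $0<\varepsilon<1$. Consider either of the following models:*

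- *a softplus Transformer from Theorem 5, where $\kappa$ bounds the spectral norms of $A_1,A_2,D_1,U_1,U_2$ and of their inverses;*
- *a ReLU Transformer from Theorem 8, where we put $\kappa=1$.*

*Then, for an absolute constant $C$ and a constant $C_d$ depending only on $d$,*
$$
n(\varepsilon)\le(dr\kappa)^C\,\min\big\{\varepsilon^{-2},\ C_d\,\varepsilon^{-2d/(d+3)}\big\}\;\varepsilon^{-4/(r-1)} .
$$
*In the ReLU case, a single neuron needs length at most $(dr)^C\varepsilon^{-1/(r-1)}$.*

For the lower bound, we allow a single layer an *arbitrary positional encoding*. By this we mean that the score and value of position $j$ are arbitrary functions of $(n,j,z_j,x)$. The residual term and the query's own score are arbitrary functions of $(n,x)$. This covers absolute, relative, rotary and length-dependent encodings, at every width.

**Theorem 10.** *Let $0<\varepsilon<1/(480d^2)$, and put $\Delta=(480d^2\varepsilon)^{-(d-1)/6}$. The following hold for all weights and all gains.*

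*(i) If a single layer with an arbitrary positional encoding and $H$ softmax heads has $n(\varepsilon)\le n$, then*
$$
n\,(n\,\#\mathcal V+1)^H\ge\Delta .
$$
*For element-wise attention with any number of heads, this holds with $H=1$.*

*(ii) If two causal element-wise layers, of any width and number of heads and without positional encoding, approximate every neuron within $\varepsilon$ by contexts of length at most $n$, then*
$$
(\#\mathcal V+1)(n+1)^{2\#\mathcal V}\ge\Delta .
$$

**Remark 11.** Take $\varepsilon=(200d)^{-2}$. Two softplus layers with $6(d+2)$ tokens need length $(d\kappa)^{O(1)}$. One element-wise layer, or one softmax head, needs $n(n\#\mathcal V+1)\ge2^{d-1}$ under every positional encoding. The separation is therefore exponential in $d$.

The two theorems also give the cost of one neuron in two layers. For vocabularies of size $\#\mathcal V=2r(d+2)$ with $r\ge3$, the optimal length as $\varepsilon\to0$ is $\varepsilon^{-\Theta(d/\#\mathcal V)}$.

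## 6 Conclusion

Positional encoding is necessary for VICL in one layer, and at every depth when there is no causal mask. In the causal models studied here it is unnecessary from depth two onward. A second layer can also remove a curse of dimensionality that no positional encoding removes.

Like [1], we consider attention-only models in exact arithmetic. Theorem 5 is limited to two layers, and the vocabulary of Theorem 8 depends on the weights. For softmax we prove no upper bound on the context length. It remains open whether one fixed vocabulary lets two layers attain the exponent in (3) exactly.

## A Table of Notations

| Notation | Meaning |
|---|---|
| $d$, $d_x=d+1$, $d_y$ | Dimensions of the query, of $\tilde x$, and of the output |
| $z_j^\ell=(x_j^\ell,y_j^\ell)$ | State of position $j$ after layer $\ell$ |
| $\alpha_{ij}^\ell$ | Attention paid by position $j$ to position $i$ |
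| $A_\ell$ | $B_\ell^\top C_\ell$ |
| $\theta$, $\Gamma$, $h$ | $2^{1/r}$, the ring $\mathbb Z[\theta]$, and its height (Appendix D) |
| $\lVert\cdot\rVert$ | Euclidean or spectral norm |
| $\#$ | Cardinality |

## B Proofs for Section 2

**Proof of Lemma 3.** A first-layer score vanishes if either of its two tokens has zero $x$-part. A completed write therefore adds $\sigma(0)U_1(y-y)=0$ to the label of every later token. Since $E_1=0$, writes never change $x$-parts. So after the first layer, all moves have label $0$ and the query has state $(q(x),0)$.

The two tokens of a write attend to every earlier token with weight $\sigma(0)$. Their states become
$$
\big(\sigma(0)D_1S,\ y\big)\qquad\text{and}\qquad\big(\sigma(0)D_1S,\ -y+\sigma(0)U_1y\big).
$$
In the second layer, the query gives both the weight $\sigma(S^\top Gq(x))$. Adding their labels and multiplying by $U_2$ gives (2). ∎

## C Proofs for Section 3

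**Proof of Theorem 4.** For $L=1$ the mask does not affect the output, so assume there is no mask. By induction on the layer, equal context tokens have equal states. Each sum over the context is then a sum over $\mathcal V$, weighted by the vector $N$ of token counts.

Thus the first output coordinate at the query $te_1$ is a fixed function $F(t,N)$, built from arithmetic operations, $\exp$, $\log$ and $\max$. The same formula defines $F$ for all real $N\ge0$.

The real exponential field is o-minimal [24], and $F$ is definable in it. In an o-minimal structure, the members of a definable family of sets have a uniformly bounded number of connected components [25, Chapter 3]. Hence there is $k\ge1$ such that $\{t\in[0,1]:F(t,N)>0\}$ has at most $k$ components for every $N$. A gain does not change this set.

For any function at uniform distance less than $1$ from $\cos(2\pi kt)$, the positivity set has at least $k+1$ components. So the UAP fails. ∎

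## D An Effective Kronecker Approximation Theorem

The polynomial $t^r-2$ is irreducible over $\mathbb Q$. Each element of $\Gamma=\mathbb Z[\theta]$ therefore has a unique form $\gamma=\sum_{m<r}c_m\theta^m$ with $c_m\in\mathbb Z$. Its *height* is $h(\gamma)=\sum_m|c_m|$. The height of a vector is the largest height of its coordinates.

The next lemma is a case of the classical transference principle [26]. We include a proof to obtain explicit constants.

**Lemma 12.** *For $r\ge2$, $t\in\mathbb R$ and $0<\delta\le1$, there is $\gamma\in\Gamma$ with*
$$
|\gamma-t|\le\delta,\qquad h(\gamma)\le|t|+9r^2\delta^{-1/(r-1)} .
$$

*Proof.* Put $T=\lceil(2r^2/\delta)^{1/(r-1)}\rceil\le9\delta^{-1/(r-1)}$. The $(T+1)^r$ elements with coefficients in $\{0,\dots,T\}$ are distinct and lie in $[0,2rT]$. Two of them differ by some $\eta\ne0$ with $|\eta|\le2rT^{1-r}$ and $h(\eta)\le rT$.

The numbers $\eta\theta^m$, $0\le m<r$, form a basis of $\mathbb Q(\theta)$ over $\mathbb Q$. Their coefficient vectors therefore form a basis of $\mathbb R^r$. Each of these numbers has absolute value at most $2|\eta|$ and, since $\theta^r=2$, height at most $2rT$.

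Expand $(t,0,\dots,0)$ in this basis and round each coordinate to a nearest integer. The resulting $\gamma\in\Gamma$ satisfies $h(\gamma)\le|t|+r^2T$ and $|\gamma-t|\le r|\eta|\le\delta$. ∎

## E Proofs for Section 4

### E.1 Proof of Theorem 5

Define
$$
\psi(t)=\sum_{m<r}\theta^m\big(\sigma(\theta^mt)-\sigma(-\theta^mt)\big).
$$
This function is odd and strictly increasing. We apply it to vectors coordinatewise.

**Lemma 13.** *Let $S_1,\dots,S_k\in\Gamma^{d_x}$ and $a_1,\dots,a_k\in\Gamma^{d_y}$, and let $M\ge\sum_ih(S_i)$ be a positive integer. There is a context over $\mathcal V_r$, of length at most $2rd_xM+2d_y\sum_ih(a_i)$, with*
$$
\mathrm T(x;Z)=\sum_{i=1}^kWa_i\,\sigma\Big(S_i^\top G\big(\tilde x+MD_1\psi(A_1\tilde x)\big)\Big).\tag{4}
$$

*Proof.* For each $i$ in turn, use the integer coefficients of $S_i$ to move the register from $0$ to $S_i$. Make at most $d_yh(a_i)$ writes whose vectors $y$ sum to $a_i$. Then return to $0$ by the opposite moves.

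Each of the $2rd_x$ moves has now been used at most $\sum_ih(S_i)$ times. Append further moves until each has been used exactly $M$ times. This changes no register of a write. It gives $q(x)=\tilde x+MD_1\psi(A_1\tilde x)$ in Lemma 3. ∎

**Lemma 14.** *Let $\sigma$ be admissible, and let $\Xi\subset\mathbb R^{d_x}$ be compact and disjoint from $-\Xi$. Then the functions $\xi\mapsto\sigma(v\cdot\xi)$, $v\in\mathbb R^{d_x}$, span a dense subspace of $C(\Xi)$.*

*Proof.* The closed span contains the constants, since $\sigma(0)\ne0$. Taking difference quotients of $\sigma(tv\cdot\xi)$ at $t=0$ shows that it contains $(v\cdot\xi)^m$ whenever $\sigma^{(m)}(0)\ne0$.

The sum of $1/m$ over these exponents diverges for at least one parity. By Müntz's theorem, the monomials with these exponents of that parity span a dense set of the continuous functions on $[0,T]$ that vanish at $0$, for every $T$. By symmetry, the closed span then contains $(v\cdot\xi)^m$ for every $m\ge1$ of that parity. Powers of linear forms span the homogeneous polynomials. So the closed span contains all odd polynomials or all even polynomials.

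Every continuous function on $\Xi$ has both an odd and an even continuous extension to $\Xi\cup(-\Xi)$. Approximate the appropriate extension by a polynomial, and keep the part of the same parity. ∎

**Proof of Theorem 5.**

**Step (1): Approximating $f$ by an FNN.** The map $\Psi(\xi)=GD_1\psi(A_1\xi)$ is continuous, odd and injective. The last coordinate of $\tilde x$ is $1$. Hence $x\mapsto\Psi(\tilde x)$ maps $\mathcal K$ homeomorphically onto a compact set that is disjoint from its negative.

Since $W$ is non-singular, Lemma 14 gives a function
$$
g(x)=\sum_{i=1}^kWa_i\,\sigma\big(v_i\cdot\Psi(\tilde x)\big)
$$
within $\varepsilon/2$ of $f$. As $\Gamma$ is dense in $\mathbb R$, we may take $a_i\in\Gamma^{d_y}$.

**Step (2): Approximating the FNN by a context.** Use Lemma 12 to choose $S_i\in\Gamma^{d_x}$ within $M^{-3/2}$ of $v_i/M$ in each coordinate. Since $r\ge3$, we have $\sum_ih(S_i)=O(M^{3/4})$. Lemma 13 therefore applies for all large $M$.

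The argument of $\sigma$ in (4) equals $S_i^\top G\tilde x+MS_i\cdot\Psi(\tilde x)$. As $M\to\infty$, we have $S_i\to0$ and $MS_i\to v_i$. So the output converges uniformly to $g$. ∎

### E.2 Proof of Theorem 6

Fix affinely independent points $\mathcal U=\{u_0,\dots,u_{d_x}\}\subset\mathcal V_x$.

**Step (1): Stationary states.** Let $\rho$ be a probability vector on $\mathcal U$ and let $u\in\mathbb R^{d_x}$. Define $\xi^0_\rho(u)=u$ and
$$
\begin{aligned}
N^\ell_\rho(u)&=\sum_{v\in\mathcal U}\rho_v\exp\big(\xi_\rho^{\ell-1}(v)^\top A_\ell\,\xi_\rho^{\ell-1}(u)\big),\\
\xi^\ell_\rho(u)&=\xi_\rho^{\ell-1}(u)+\frac{D_\ell}{N^\ell_\rho(u)}\sum_{v\in\mathcal U}\rho_v\exp\big(\xi_\rho^{\ell-1}(v)^\top A_\ell\,\xi_\rho^{\ell-1}(u)\big)\,\xi_\rho^{\ell-1}(v).
\end{aligned}\tag{5}
$$
Let $\delta$ be the point mass at $u_0$. Then $\xi^\ell_\delta(u)=u+c_\ell$, with $c_\ell$ independent of $u$. For $u\in\mathcal U$, the formulas (5) extend analytically to a neighborhood of $\delta$ in the hyperplane $\sum_v\rho_v=1$, which has dimension $d_x$.

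We impose two conditions on the weights.

- **(G1)** The matrices $(\exp(v^\top A_\ell u))_{v,u\in\mathcal U}$ are non-singular for $\ell<L$.
- **(G2)** The derivative of $\rho\mapsto\xi_\rho^{L-1}(u_0)$ at $\delta$, along this hyperplane, is invertible.

Each determinant involved is a real-analytic function on the whole space of block entries. Those in (G1) are nonzero at $A_\ell=I$, because the Gaussian kernel is strictly positive definite. The one in (G2) is nonzero when $A_1=0$, $D_1=I$ and all other $D_\ell=0$, because then $\xi_\rho^{L-1}(u_0)=u_0+\sum_v\rho_vv$. Both conditions therefore hold almost everywhere. Fix such weights.

For $\ell<L$, consider the matrices
$$
\Big(\exp\big(\xi_\rho^{\ell-1}(v)^\top A_\ell\,\xi_\rho^{\ell-1}(u)\big)\Big)_{v,u\in\mathcal U}.\tag{6}
$$
At $\rho=\delta$, they differ from those in (G1) by positive diagonal factors. So there is a nonempty open set $\mathcal R$ of strictly positive probability vectors, close to $\delta$, with two properties. The matrices (6) are non-singular on $\mathcal R$, and $\rho\mapsto\xi^{L-1}_\rho(u_0)$ maps $\mathcal R$ homeomorphically onto an open set.

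**Step (2): Reducing the target.** Put
$$
\phi_{\rho,v}(x)=\exp\Big(\big(\xi_\rho^{L-1}(v)-u_0-c_{L-1}\big)^\top A_L(\tilde x+c_{L-1})\Big).
$$
As $\rho$ ranges over the rational points of $\mathcal R$, the functions $\phi_{\rho,u_0}$ are positive multiples of $e^{w\cdot\tilde x}$, with $w$ dense in an open set. Their span is dense in $C(\mathcal K)$. Indeed, the Laplace transform of an annihilating measure is entire and vanishes on an open set, so all moments of that measure vanish.

By a diagonal argument, the set of targets for which the theorem holds is closed. It therefore suffices to treat
$$
f=U_L\cdots U_1\sum_{b=1}^ka_b\,\phi_{\rho^b,u_0},\qquad a_b\in\mathbb R^{d_y},\quad\rho^b\in\mathcal R\text{ rational}.\tag{7}
$$
Put $\rho^{k+1}=\delta$. Call the elements of $\mathcal I=\{(b,v):1\le b\le k+1,\ \rho_v^b>0\}$ *classes*, and write $\phi_{(b,v)}=\phi_{\rho^b,v}$.

**Step (3): Constructing the context.** Let $R=R(n)\to\infty$ so slowly that
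$$
R^{k+1}\le\lambda(n)\qquad\text{and}\qquad m:=\frac n{\lambda(n)(\log R)^{L-1}}\to\infty .
$$
Put $n_0=n/R^{k+1}$. For large $n$ we have $m\le n_0$, so $n_0\to\infty$.

Define the logarithmic time $s(j)=\log(j/n_0)/\log R$. Block $b$ consists of the positions with $s(j)\in(b-1,b]$. The positions $j\le n_0$ are added to block $1$. In block $b$, the $x$-parts repeat a fixed word with frequencies $\rho^b$. A position $j$ of that block has class $\iota(j)=(b,x_j)$.

Fix numbers $\gamma_{\iota,y}\ge0$, for $\iota\in\mathcal I$ and $y\in\mathcal V_y$, to be chosen in Step (6). For each $\iota=(b,v)$ and each $y$, give the label $y$ to $\lfloor m\gamma_{\iota,y}\rfloor$ positions of class $\iota$. Use the first available positions after $n_0R^{b-1/2}$. They lie in a window of length $O(m)=O(n_0)$, so their times tend to $b-\frac12$. All other labels are $0$.

**Step (4): Convergence of the attention weights.** Below, constants $C$ are independent of $n$, of the positions, and of $x\in\mathcal K$. Attention weights sum to at most one, so all states are bounded. The scores are then bounded, and
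$$
\alpha_{ij}^\ell\le C/j.\tag{8}
$$
There are $O(m)$ nonzero labels, all beyond position $n_0R^{1/2}$. Hence $j^{-1}\sum_{i<j}\|y_i^0\|\le CR^{-1/2}$ for every $j$. By (8) and induction, the same bound holds for $y^\ell$. The blocks $E_\ell$ thus contribute only $O(R^{-1/2})$ to each update of the $x$-parts.

For $J\ge2$, call a position $j$ of block $b$ *$J$-deep* if $j\ge Jn_0R^{b-1}$. Count the query in block $k+1$. Define
$$
\epsilon_\ell(J)=\limsup_{n\to\infty}\ \sup\big\|x_j^\ell-\xi^\ell_{\rho^b}(x_j)\big\|,
$$
where the supremum runs over $x\in\mathcal K$, the blocks $b$, and their $J$-deep positions $j$. This quantity is non-increasing in $J$, and $\epsilon_0=0$.

Let $j$ be $J^2$-deep in block $b$. Apart from $O(j/J+1)$ exceptions, the positions $i\le j$ are $J$-deep context positions of the same block. By periodicity, $\rho^b_vj+O(j/J+1)$ of them have $x_i=v$. Divide the numerator and denominator of the softmax by $j$, and compare with (5). All arguments are bounded and the denominators are bounded below, so
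$$
\epsilon_\ell(J^2)\le C\big(\epsilon_{\ell-1}(J)+1/J\big).
$$
By induction, $\epsilon_\ell(J)\to0$ as $J\to\infty$.

Now put
$$
\Theta_\ell\big((b',v),(b,u)\big)=\exp\big(\xi_{\rho^{b'}}^{\ell-1}(v)^\top A_\ell\,\xi_{\rho^b}^{\ell-1}(u)\big)\big/N^\ell_{\rho^b}(u).
$$
For $J$-deep context positions $i<j$, the same comparison gives
$$
j\,\alpha_{ij}^\ell=\Theta_\ell(\iota(i),\iota(j))+o(1),\qquad n\,\alpha^L_{j,n+1}=\phi_{\iota(j)}(x)+o(1).\tag{9}
$$
The errors tend to zero uniformly when first $n\to\infty$ and then $J\to\infty$.

**Step (5): The limit of the output.** The lower left block of each $V_\ell$ is zero. Unrolling (1) therefore gives
$$
\mathrm T=\sum_{t=1}^L\ \sum_{\ell_1<\dots<\ell_t}U_{\ell_t}\cdots U_{\ell_1}\sum_{j_0<\dots<j_t=n+1}\alpha^{\ell_1}_{j_0j_1}\cdots\alpha^{\ell_t}_{j_{t-1}j_t}\,y_{j_0}.
$$
Only $j_0>n_0$ contributes, and $\sum_{n_0<j\le n}1/j=O(\log R)$. By (8), the terms with $t<L$ add up to $O(m(\log R)^{L-2}/n)$. After multiplication by $\lambda(n)$, this is $O(1/\log R)$.

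The term with $t=L$, multiplied by $\lambda(n)$, equals $U_L\cdots U_1$ times
$$
\frac1m\sum_{j_0}y_{j_0}\sum_{j_0<j_1<\dots<j_{L-1}\le n}\big(n\,\alpha^L_{j_{L-1},n+1}\big)\prod_{\ell=1}^{L-1}\frac{j_\ell\,\alpha^\ell_{j_{\ell-1}j_\ell}}{j_\ell\log R}.\tag{10}
$$
For each $n_0<j\le n$, place the mass $1/(j\log R)$ at the point $(s(j),\iota(j))$. By periodicity, these measures converge weakly to the measure $\mu$ that has density $\rho^b_v$ on $(b-1,b]\times\{(b,v)\}$.

For fixed $J$, the positions that are not $J$-deep have total mass $O(\log J/\log R)\to0$. Positions with nonzero labels are $J$-deep for large $n$. So we may substitute (9) into (10). The ordered region of summation has a $\mu^{\otimes(L-1)}$-null boundary. We conclude that, uniformly on $\mathcal K$,
$$
\lambda(n)\mathrm T\to U_L\cdots U_1\sum_{\iota,\iota'\in\mathcal I}g_\iota\,\mathsf M_{\iota\iota'}\,\phi_{\iota'},\qquad g_\iota=\sum_y\gamma_{\iota,y}\,y.\tag{11}
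$$
Here, for $\iota_0=(b,v)$,
$$
\mathsf M_{\iota_0\iota'}=\int_{b-\frac12<s_1<\dots<s_{L-1}}\mathbf 1[\iota_{L-1}=\iota']\prod_{\ell=1}^{L-1}\Theta_\ell(\iota_{\ell-1},\iota_\ell)\,d\mu(s_\ell,\iota_\ell).
$$

**Step (6): Choosing the labels.** The matrix $\mathsf M$ does not depend on the numbers $\gamma_{\iota,y}$. It is block upper triangular with respect to $b$, since time increases along a path. A path that starts and ends in block $b$ stays in that block. The $b$-th diagonal block is therefore
$$
\frac{2^{1-L}}{(L-1)!}\;\Theta_1^b\operatorname{diag}(\rho^b)\cdots\Theta_{L-1}^b\operatorname{diag}(\rho^b),
$$
where $\Theta_\ell^b$ and $\rho^b$ are restricted to the classes of block $b$. For $b\le k$, this is non-singular because the matrices (6) are. For $b=k+1$, it is a positive scalar.

Thus $\mathsf M$ is invertible, and there are vectors $g_\iota$ for which the limit (11) equals (7). The assumption on $\mathcal V_y$ provides numbers $\gamma_{\iota,y}\ge0$ that produce them. ∎

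**Proof of Corollary 7.** A positive gain changes neither $\mathrm T/\|\mathrm T\|$ nor the order of the coordinates. For the first claim, apply Theorem 6 to the given map. For the second, apply it to the function equal to $e_i$ on $\mathcal K_i$, with error less than $1/2$. ∎

### E.3 Proof of Theorem 8

Let $V_{\ell,a}$ and $O_{\ell,a}=Q_{\ell,a}^\top K_{\ell,a}$ be the matrices of head $a$ in layer $\ell$. Write the query token as $P_x\tilde x$ and the readout as $P_y$, so that $P_yP_x=0$. A *path* is a nonempty formal product $\Pi=V_{\ell_t,a_t}\cdots V_{\ell_1,a_1}$ with $\ell_1<\dots<\ell_t$.

**Step (1): A rank condition.** Put $\Phi=P_x^\top O_{2,1}^\top$. Let $\Lambda$ be the matrix obtained by stacking the blocks
$$
P_y\Pi\ \ (\Pi\text{ a path}),\qquad P_x^\top O_{1,a}^\top,\qquad\Phi,\qquad\Phi V_{1,a}\qquad(1\le a\le H).
$$
It has $m=((H+1)^L-1)d_y+(2H+1)d_x$ rows, and $p\ge2m+d_y+1$.

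For some weights, these rows are distinct coordinate vectors. To see this, assign them distinct coordinate vectors other than the rows of $P_y$. The blocks $P_x^\top O_{1,a}^\top$ and $\Phi$ can be prescribed freely. Every other row arises in exactly one way by multiplying an assigned row, or a row of $P_y$, on the right by one value matrix. This prescribes distinct rows of the value matrices, so it can be arranged.

Minors are polynomials in the weights. Hence, for almost all weights, $\Lambda$ has rank $m$ and $O_{1,1}$ is non-singular.

**Step (2): The vocabulary.** If $\sigma(0)\ne0$, put $t_0=\tau=0$. Otherwise, choose $t_0$ with $\sigma(t_0)\ne0$ and put $\tau=1$.

Choose $g_0\in\ker\Lambda$. For $1\le i\le d_y$, choose $g_i$ with $P_yV_{2,1}g_i=e_i$ on which all other blocks of $\Lambda$ vanish. Each choice ranges over an affine space of dimension $p-m>m+d_y$. We can therefore make the choices in turn so that $O_{1,1}g_0,\dots,O_{1,1}g_{d_y}$ are independent modulo the row space of $\Lambda$. Then the map
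$$
z\mapsto\big(\Lambda z,\ z^\top O_{1,1}g_0,\ \dots,\ z^\top O_{1,1}g_{d_y}\big)
$$
is onto. Using a fixed linear right inverse, define $\mathsf m(u)$ for $u\in\mathbb R^{d_x}$ by three requirements:

- $\Phi V_{1,1}\mathsf m(u)=u/\sigma(t_0)$, and all other blocks of $\Lambda$ vanish on $\mathsf m(u)$;
- $\mathsf m(u)^\top O_{1,1}g_0=\tau$;
- $\mathsf m(u)^\top O_{1,1}g_i=0$ for $i\ge1$.

For $y\in\mathbb R^{d_y}$, define $\mathsf w(y)=t_0g_0+\sum_iy_ig_i$. Then $\mathsf m(u)^\top O_{1,1}\mathsf w(y)=t_0$ for all $u$ and $y$. If $\sigma(0)\ne0$, both $\mathsf m$ and $\mathsf w$ are linear.

The vocabulary consists of the tokens $\mathsf m(\pm\theta^je_i)$ and $\mathsf w(\pm\theta^je_i)$ with $0\le j<r$.

**Step (3): The output.** Consider a context with $\sigma(0)\sum_{i\le n}z_i=0$. All first-layer scores between the context and the query vanish. The query therefore leaves the first layer unchanged.

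Unrolling (1) writes the final state of the query as $P_x\tilde x$ plus scalar multiples of the vectors $\Pi z_i$, $i\le n$. The readout annihilates all these terms except those with $\Pi=V_{2,1}$ and $z_i=\mathsf w(y)$. The coefficient of such a term is $\sigma(\Phi z_i^1\cdot\tilde x)$. By Step (2), $\Phi z_i^1$ equals the sum $S_i$ of the vectors $u$ over all earlier tokens $\mathsf m(u)$. Hence
$$
\mathrm T(x;Z)=\sum_{i:\ z_i=\mathsf w(y)}y\,\sigma(S_i\cdot\tilde x).
$$

**Step (4): Realizing an FNN.** Let $w_1,\dots,w_k\in\Gamma^{d_x}$ and $a_1,\dots,a_k\in\Gamma^{d_y}$. For each $i$, list tokens $\mathsf m(u)$ whose arguments sum to $w_i$, followed by tokens $\mathsf w(y)$ whose arguments sum to $a_i$. Then repeat this list with all arguments negated.

If $\sigma(0)\ne0$, the tokens sum to zero by linearity. So Step (3) applies in either case, and
$$
\mathrm T(x;Z)=\sum_{i=1}^ka_i\big(\sigma(w_i\cdot\tilde x)-\sigma(0)\big),\qquad n\le2\sum_{i=1}^k\big(d_xh(w_i)+d_yh(a_i)\big).\tag{12}
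$$
Lemma 2 for the activation $\sigma-\sigma(0)$, together with the density of $\Gamma$, gives the UAP. ∎

## F Proofs for Section 5

### F.1 Proof of Theorem 9

Write $a\lesssim b$ if $a\le(dr\kappa)^Cb$ for an absolute constant $C$. Put $\eta=\varepsilon/4$.

**Step (1): Approximating $f$ by a ReLU network.** We approximate $f\in\mathcal F$ by a combination of neurons
$$
f_k(x)=\sum_{i=1}^kc_i(w_i\cdot\tilde x)_+,\qquad\sum_i|c_i|\le1 .
$$
Two uniform error bounds are available. By closure, it suffices to check them when $f$ is a finite combination.

First, sample $k$ signed neurons independently from that combination. Symmetrization and the contraction inequality [27, Chapter 4] bound the expected uniform error by
$$
\frac4k\,\mathbb E\sup_{x\in\mathcal K}\Big|\sum_i\pm\,w_i\cdot\tilde x\Big|\le4\sqrt{10/k}.
$$
Second, Siegel [20, Theorem 3] obtains uniform error $C_dk^{-1/2-3/(2d)}$ with the same constraint on the $c_i$. His biases lie in $[-1,1]$, and the substitution $x\mapsto x/2$ covers ours.

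Since $2d/(d+3)\ge1$, we can thus reach error $\eta$ with
$$
1/\eta\le k\lesssim\min\{\eta^{-2},\ C_d\eta^{-2d/(d+3)}\}.
$$

**Step (2): The ReLU case.** Use Lemma 12 to round each coordinate of $w_i$ within $\eta/d_x$, and each $c_i$ within $\eta/(4k)$. This adds error at most $2\eta$. The heights are $\lesssim\eta^{-1/(r-1)}$ and $\lesssim\eta^{-3/(r-1)}$, respectively. The bound follows from (12). For a single neuron, the coefficient $1$ needs no rounding.

**Step (3): Inner weights in the softplus case.** We have $0\le\sigma(t)-t_+\le1$. So $\sum_i\eta c_i\sigma(w_i\cdot\tilde x/\eta)$ is within $\eta$ of $f_k$.

The identity $\sigma(t)-\sigma(-t)=t$ gives $\psi(t)=ct$, with $r\le c\le4r$. The argument of $\sigma$ in (4) is therefore $S_i^\top G_M\tilde x$, where $G_M=G(I+McD_1A_1)$. For $M\ge2\kappa^2$,
$$
\|G_M\|\lesssim M,\qquad\|G_M^{-1}\|\lesssim1/M .
$$
If also $M\ge k$, the vector $G_M^{-\top}w_i/\eta$ has norm $\lesssim1$. Lemma 12 then gives $S_i\in\Gamma^{d_x}$ with
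$$
|S_i^\top G_M\tilde x-w_i\cdot\tilde x/\eta|\le1\ \text{ on }\mathcal K,\qquad h(S_i)\lesssim M^{1/(r-1)} .
$$
Softplus is $1$-Lipschitz, so this rounding adds error at most $\eta$. The requirement $\sum_ih(S_i)\le M$ of Lemma 13 is met by some $M\ge\max\{k,2\kappa^2\}$ with
$$
M\lesssim k^{1+1/(r-2)}\lesssim k\,\eta^{-2/(r-2)}\le k\,\eta^{-4/(r-1)} .
$$

**Step (4): Outer weights in the softplus case.** The rounded activations are at most $5/\eta$ on $\mathcal K$. Choose $a_i\in\Gamma$ with $|Wa_i-\eta c_i|\le\eta^2/(5k)$. This adds error at most $\eta$, and Lemma 12 gives $h(a_i)\lesssim\eta^{-4/(r-1)}$.

The total error is at most $4\eta=\varepsilon$. By Lemma 13, the length is $\lesssim k\eta^{-4/(r-1)}$. ∎

### F.2 Proof of Theorem 10

We use Forster's theorem [22]: a real $N\times N$ matrix with sign pattern $\Sigma\in\{\pm1\}^{N\times N}$ has rank at least $N/\|\Sigma\|$.

**Lemma 15.** *Let $\varepsilon$ and $\Delta$ be as in Theorem 10, and let $\mathcal E$ be a linear space of functions on $\mathcal K$. Suppose that for each $f\in\mathcal F$ there are $g\in\mathcal E$ and a positive function $\varphi$ with $|\varphi g-f|\le\varepsilon$ on $\mathcal K$. Then $\dim\mathcal E\ge\Delta$.*

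*Proof.* Let $m$ be the largest power of two with $60d^2m^3\varepsilon<1$. Then $m\ge2$ and $m\ge(480d^2\varepsilon)^{-1/3}$. For $\nu,\zeta\in\{1,\dots,m\}^d$, put
$$
f_\nu(x)=\frac{\sin(2\pi\sqrt d\,\nu\cdot x+\pi/m)}{120d^2m^2},\qquad x_\zeta=\frac\zeta{m\sqrt d}\in\mathcal K .
$$
The numerator is $F(t)=\sin(\Omega t+\pi/m)$, where $t=\nu\cdot x/\|\nu\|\in[-1,1]$ and $2\pi\le\Omega\le2\pi dm$. Taylor's formula gives
$$
F(t)=F(-1)\big[(t+2)_+-(t+1)_+\big]+F'(-1)(t+1)_++\int_{-1}^1F''(s)(t-s)_+\,ds .
$$
The coefficients have total mass at most $2+\Omega+2\Omega^2\le3\Omega^2\le120d^2m^2$. Thus $f_\nu\in\mathcal F$.

Since $m$ is even,
$$
|f_\nu(x_\zeta)|\ge\frac{\sin(\pi/m)}{120d^2m^2}\ge\frac1{60d^2m^3}>\varepsilon .
$$
Let $g_\nu\in\mathcal E$ be the function given for $f_\nu$. The matrix $(g_\nu(x_\zeta))$ has rank at most $\dim\mathcal E$, and its sign pattern is
$$
\Sigma_{\nu\zeta}=\chi(\nu\cdot\zeta),\qquad\chi(t)=\operatorname{sgn}\sin\big((2t+1)\pi/m\big).
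$$
We have $\chi(t+m/2)=-\chi(t)$, so the Fourier series of $\chi$ on $\mathbb Z/m\mathbb Z$ contains only odd frequencies $a$. These are invertible modulo $m$. Each matrix $(e^{2\pi\mathrm ia\nu\cdot\zeta/m})_{\nu,\zeta}$ is therefore $m^{d/2}$ times a unitary matrix.

By Parseval's identity, the absolute values of the Fourier coefficients sum to at most $\sqrt m$. Hence $\|\Sigma\|\le m^{(d+1)/2}$. Forster's theorem gives $\dim\mathcal E\ge m^{(d-1)/2}\ge\Delta$. ∎

**Proof of Theorem 10.**

(i) Fix a length $n'\le n$. An element-wise output is the residual term plus one function of $x$ for each occurring pair of position and token. It lies in a fixed space of dimension at most $n\#\mathcal V+1$.

For softmax, multiply the output by the product of the $H$ positive normalizers. The result is a sum over $H$-tuples of positions, where the query position is included. Each summand is a function of $x$ determined by those positions and their tokens. So the product lies in a fixed space of dimension at most $(n\#\mathcal V+1)^H$.

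Add these spaces over $1\le n'\le n$ and apply Lemma 15.

(ii) After the first layer, the state of a context position is determined by its token and the token counts of its prefix. There are at most $\#\mathcal V\,(n+1)^{\#\mathcal V}$ such states. The state of the query, as a function of $x$, is determined by the total counts. There are at most $(n+1)^{\#\mathcal V}$ of those.

All outputs therefore lie in a space $\mathcal E\subset C(\mathcal K)$ of dimension at most $(\#\mathcal V+1)(n+1)^{2\#\mathcal V}$. The functions within $\varepsilon$ of $\mathcal E$ form a closed symmetric convex set. This set contains every neuron, so it contains $\mathcal F$. Lemma 15 completes the proof. ∎
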